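\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Samp}{\mathcal{S}}
\newcommand{\Lstat}{\mathcal{L}^{\mathit{stat}}}
\newcommand{\Lsep}{\mathcal{L}^{\mathit{sep}}}
\newcommand{\LE}{\mathcal{L}^{E}}
\newcommand{\Csep}{\mathbf{C}^{\mathit{sep}}}
\newcommand{\CG}{\mathbf{C}^{\G}}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\imp}{\Rightarrow}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\again}[2]{\bigskip\noindent\textbf{#1:} \emph{#2}\par}
\renewcommand{\phi}{\varphi}

\title{Statistical Conditional Logic with Independent Sampling:\\
A Dichotomy at Bounded Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
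\maketitle

\begin{abstract}
A \emph{statistical conditional}, such as ``elephants typically like zookeepers'', says that almost all tuples in a reference class have some property. Friedman, Halpern, and Koller axiomatized the first-order logic of these conditionals under $\epsilon$-semantics, without assuming that the members of a tuple are sampled independently. We show that with independent sampling validity is $\Pi^1_1$-complete, even if each conditional binds at most two variables.

We then ask which reference classes can safely be used. Let antecedents be Boolean combinations of properties of single individuals, equalities, and properties of adjacent pairs in a graph. Let the finite subgraphs of that graph lie in a class $\G$ closed under subgraphs and disjoint unions. We prove that the resulting logic is compact if and only if $\G$ has \emph{bounded expansion}. For decidable $\G$, the logic is recursively axiomatizable in that case and $\Pi^1_1$-complete in every other. When antecedents use only properties of single individuals, four simple axiom schemes complete the system of Friedman, Halpern, and Koller.
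\end{abstract}

\section{Introduction}

Much of the appeal of conditional logic as a basis for default reasoning comes from its connection with probability. In $\epsilon$-semantics (Adams 1975; Goldszmidt, Morris, and Pearl 1993), a default holds if its conditional probability tends to 1. The propositional laws of such defaults are the KLM properties (Kraus, Lehmann, and Magidor 1990), which mention no numbers.

Friedman, Halpern, and Koller (2000), whom we call FHK, extended this picture to first-order logic. They separated subjective conditionals, which range over possible worlds, from statistical conditionals, which range over tuples of individuals, and gave axiomatizations of both. The first-order probability logics of Bacchus (1990) and Halpern (1990), with real-valued probabilities, have no axiomatization (Abadi and Halpern 1994). So giving up the numbers appears to buy a complete proof system.

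In the statistical case, however, something besides the numbers was given up. Bacchus and Halpern measure tuples by the \emph{product} of a measure on individuals. This is what makes a statement about pairs a statement about the same population as a statement about individuals. FHK did not impose this condition. They observed that it yields additional properties, and identified one, but did not determine the resulting logic. That is our subject.

The answer depends on the reference class, that is, on the antecedent. Consider the defaults ``elephants typically like zookeepers'' and ``people typically like their spouses'':
\begin{align}
\pr{Elephant}(x)\wedge\pr{Zookeeper}(y)&\leadsto_{x,y}\pr{Likes}(x,y),\label{ex1}\\
\pr{Married}(x,y)&\leadsto_{x,y}\pr{Likes}(x,y).\label{ex2}
\end{align}
The antecedent of (\ref{ex1}) is \emph{separable}: it is built from conditions on one sampled individual at a time. We give a complete axiomatization, by finitely many schemes, of the language in which all antecedents are separable. Relations, quantifiers, and nesting are otherwise unrestricted, and reference classes may be exceptional, as penguins are among birds.

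The antecedent of (\ref{ex2}) links the sampled individuals. If arbitrary links are permitted, a single sentence characterizes the natural numbers, and no axiomatization exists. But marriage is a very sparse relation, and one might hope that sparse links are harmless. Our main theorem says exactly how sparse they must be. Suppose that antecedents can relate sampled individuals only by equality or along the edges of a graph. Suppose also that the finite subgraphs of this graph come from a class $\G$ closed under subgraphs and disjoint unions. Then \emph{the logic is compact if and only if $\G$ has bounded expansion}. If $\G$ is decidable, the same condition separates recursive axiomatizability from $\Pi^1_1$-completeness.

Bounded expansion was introduced by Ne\v{s}et\v{r}il and Ossona de Mendez (2008) for purely combinatorial reasons. It holds for forests, planar graphs, graphs of bounded degree, and graphs excluding a fixed minor. It is stronger than nowhere denseness, which governs first-order model checking on subgraph-closed classes (Grohe, Kreutzer, and Siebertz 2017). To our knowledge, it has not previously been characterized by the compactness or axiomatizability of a logic.

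The closest earlier work besides FHK is that of Brafman (1997). He axiomatized statistical conditionals interpreted by orderings on tuples, with conditions modeled on product measures. H.~Friedman's measure quantifier (see Steinhorn 1985) expresses ``almost all'' for one fixed measure, and cannot condition on a null reference class. Halpern (2008) extended the subjective completeness theorem of FHK to superpolynomial convergence. Kocurek, Walsh, and Weiss (2026) showed that Stalnaker's quantified conditional logic is not recursively axiomatizable; their semantics uses selection functions on worlds.

Section~\ref{sec:logic} defines the logic. Section~\ref{sec:sep} treats separable antecedents, and Section~\ref{sec:sparse} treats classes of bounded expansion. Section~\ref{sec:other} deals with the remaining classes and completes the dichotomy. Section~\ref{sec:disc} discusses what is left open. Proofs are in the appendix.

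\section{Statistical conditional logic with independent sampling}\label{sec:logic}

Fix a countable vocabulary with infinitely many predicate and function symbols of each arity. The language $\Lstat$ extends first-order logic with equality by formulas $\phi\leadsto_X\psi$. Here $X$ is a nonempty finite set of variables, which the conditional binds.

A \emph{sampling structure} is a first-order structure with domain $D$, together with a sequence $\mu_1,\mu_2,\ldots$ of probability measures on $D$, each with countable support. For a measure $\mu$ on $D$ and $A\subseteq D^k$, we write $\mu(A)$ for the product measure of $A$. If $N\subseteq A$, we call $N$ \emph{negligible in} $A$, and write $N\ll A$, if $\mu_n(N)\le\delta_n\mu_n(A)$ for some sequence $\delta_n\to0$.

Given values for the variables outside $X$, let $\ext{\phi}\subseteq D^{|X|}$ be the set of values for $X$ that satisfy $\phi$. Then
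\begin{itemize}
\item $\phi\leadsto_X\psi$ holds if $\ext{\phi\wedge\neg\psi}\ll\ext{\phi}$.
\end{itemize}
Equivalently, the probability of $\psi$ given $\phi$ tends to 1, where it counts as 1 if $\phi$ has probability 0.\footnote{FHK put their measure on infinite valuations. We follow Bacchus and Halpern in drawing only the variables in $X$, since under a product measure the valuations with prescribed values outside $X$ usually form a null set.}

We use two sublanguages. In $\Lsep$, the antecedent of every conditional $\phi\leadsto_X\psi$, at any depth of nesting, must be a Boolean combination of formulas that each have at most one variable of $X$ free. For $\LE$, we fix a binary predicate $E$ and permit two more kinds of constituent in the Boolean combination, for $x,y\in X$:
\begin{itemize}
\item $x=y$;
\item $E(x,y)\wedge\chi$, where no variable of $X$ other than $x$ and $y$ is free in $\chi$.
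\end{itemize}
Constituents may contain quantifiers, conditionals, and parameters. Consequents may be any formulas of the language.

A system is \emph{strongly complete} if every consistent set of sentences has a model. Our completeness proofs reduce to the following finite problem. Let $F\subseteq A_0\subseteq D^{k_0}$, and let $N_j\subseteq A_j\subseteq D^{k_j}$ for $1\le j\le m$, where $m\ge0$. A \emph{$(c,\epsilon)$-witness} for these sets is a finitely supported measure $\nu$ on $D$ such that
\begin{equation}\label{eq:wit}
\nu(A_0)>0,\qquad \nu(F)\ge c\,\nu(A_0),\qquad \nu(N_j)\le\epsilon\,\nu(A_j)\quad(1\le j\le m).
\end{equation}
Thus a witness refutes one default by a margin $c$ while nearly satisfying $m$ others. Since (\ref{eq:wit}) is invariant under scaling, $\nu$ need not be normalized.

\section{Axiomatizing separable conditionals}\label{sec:sep}

Each of our systems has modus ponens as its only rule. Its axioms are all generalizations of those instances of the listed schemes that lie in the language concerned. We start with the schemes that FHK use for statistical $\epsilon$-semantics.
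\begin{itemize}\itemsep0pt
\item[C0$'$.] All substitution instances of validities of first-order logic with equality
\item[C1$'$.] $\phi\leadsto_X\phi$
\item[C2$'$.] $(\phi\leadsto_X\psi_1)\wedge(\phi\leadsto_X\psi_2)\imp(\phi\leadsto_X\psi_1\wedge\psi_2)$
\item[C3$'$.] $(\phi_1\leadsto_X\psi)\wedge(\phi_2\leadsto_X\psi)\imp(\phi_1\vee\phi_2\leadsto_X\psi)$
\item[C4$'$.] $(\phi_1\leadsto_X\phi_2)\wedge(\phi_1\leadsto_X\psi)\imp(\phi_1\wedge\phi_2\leadsto_X\psi)$
\item[C7$'$.] $\neg(\pr{true}\leadsto_X\pr{false})$
\item[R1$'$.] $\forall X(\phi_1\Leftrightarrow\phi_2)\wedge(\phi_1\leadsto_X\psi)\imp(\phi_2\leadsto_X\psi)$
\item[R2$'$.] $\forall X(\psi_1\imp\psi_2)\wedge(\phi\leadsto_X\psi_1)\imp(\phi\leadsto_X\psi_2)$
\item[U.] $\forall X\psi\imp(\phi\leadsto_X\psi)$
\item[Ren.] A conditional implies the result of renaming a variable that it binds to a fresh variable.
\end{itemize}
The system $\Csep$ adds four schemes. We write $\theta^h$ for the result of substituting variables according to $h$, avoiding capture. In Ind and Can, the sets $X$ and $Y$ are disjoint, no variable of $Y$ is free in $\phi$ or $\psi$, and no variable of $X$ is free in $\theta$.
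\begin{itemize}\itemsep0pt
\item[Ind.] $(\phi\leadsto_X\psi)\imp(\phi\wedge\theta\leadsto_{X\cup Y}\psi)$
\item[Can.] $(\phi\wedge\theta\leadsto_{X\cup Y}\psi)\imp(\phi\leadsto_X(\theta^h\imp\psi))$, for an injection $h:Y\to X$
\item[Sym.] $(\phi\leadsto_X\psi)\imp(\phi\leadsto_X(\phi\imp\psi)^h)$, for a permutation $h$ of $X$
\item[Swap.] $\bigl(\phi(Y,Z)\wedge\phi(Y',Z')\leadsto_{Y,Z,Y',Z'}\psi(Y,Z)\vee\psi(Y',Z)\vee\psi(Y,Z')\vee\psi(Y',Z')\bigr)$\\
${}\imp\bigl(\phi(Y,Z)\leadsto_{Y,Z}\psi(Y,Z)\bigr)$.
\end{itemize}
In Swap, $Y$ and $Z$ are disjoint lists of variables, $Z$ may be empty, and $Y'$ and $Z'$ are fresh copies of them.

Ind is a version of the product property noted by FHK: information about other, independently drawn individuals is irrelevant. Can is its converse, with a proviso that covers the case where $\theta$ has probability 0. Sym says that permuting a set of exceptions does not enlarge it.

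Swap is a qualitative form of the Cauchy--Schwarz inequality. If exceptional couples are not negligible, then neither are pairs of exceptional couples that remain exceptional after swapping partners. Separability is essential here. Take $\phi$ to be $\pr{Married}(y,z)$ and $\psi$ to be $\neg\phi$. In a large monogamous population, the premise of Swap is then true and its conclusion false.

\begin{theorem}\label{thm:sep}
$\Csep$ is sound and strongly complete for $\Lsep$ with respect to sampling structures.
\end{theorem}
\begin{proof}
Repeated use of Swap turns a non-negligible set of exceptions into a large complete multipartite configuration. A supporting hyperplane assigns orders of magnitude to its parts, and this gives a witness. See the appendix.
\end{proof}

The completeness proof does not use C3$'$ or C4$'$. So in $\Lsep$ the KLM properties Or and Cautious Monotonicity follow from the other axioms.

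\section{Axiomatizing conditionals over sparse graphs}\label{sec:sparse}

From now on, a \emph{graph class} is a class of finite simple graphs that contains the one-vertex graph and is closed under isomorphism, subgraphs, and disjoint unions. Let $\Samp(\G)$ consist of the sampling structures in which $E$ is symmetric and irreflexive and every finite subgraph of $(D,E)$ is in $\G$. The other relations are unconstrained.

The \emph{$r$-subdivision} of a graph replaces each edge by a path with $r$ new inner vertices. The original vertices are called \emph{branch vertices}. Let $\G_r$ consist of the graphs whose $r$-subdivision is in $\G$. The class $\G$ has \emph{bounded expansion} if, for each $r\ge0$, the graphs in $\G_r$ have bounded average degree. This is equivalent to the original definition by shallow minors (Dvo\v{r}\'ak 2008; Ne\v{s}et\v{r}il and Ossona de Mendez 2012).\footnote{The equivalence is usually stated for paths with at most $r$ inner vertices. Keeping only the paths of the most frequent length gives our version.}

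The central fact is that over such classes witnesses can be taken to be small.

\begin{proposition}\label{pro:small}
There is a computable function $B(K,\epsilon)$, for rational $\epsilon>0$, with the following property. Let $\G$ have bounded expansion. In a structure in $\Samp(\G)$, let $A_j\subseteq D^{k_j}$, for $0\le j\le m$, be defined by antecedents permitted in $\LE$, with $\sum_jk_j\le K$. Suppose that $F\subseteq A_0$ is not negligible in $A_0$, and that $N_j\ll A_j$ for $j\ge1$. Then there is a $(4^{-k_0^2},\epsilon)$-witness supported on at most $B(K,\epsilon)$ individuals.
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

The sets $F$ and $N_j$ are arbitrary. Two kinds of uniformity matter. The bound on the support makes the existence of a witness a first-order statement. The fact that the margin depends only on $k_0$ lets us impose more and more defaults without losing the exceptions in $F$.

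Given conditionals $\phi_j\leadsto_{X_j}\psi_j$ for $0\le j\le m$, and a rational $\epsilon>0$, let $k_j=|X_j|$ and $B=B(\sum_jk_j,\epsilon)$. Take fresh variables $z_1,\ldots,z_B$. A \emph{table} assigns a truth value to each formula obtained from $\phi_j$ or $\psi_j$ by substituting $z$'s for $X_j$. It thus says which tuples of $z$'s lie in the sets $A_j=\ext{\phi_j}$, $F=\ext{\phi_0\wedge\neg\psi_0}$, and $N_j=\ext{\phi_j\wedge\neg\psi_j}$.

Call a table \emph{feasible} if some nonnegative weights on the $z$'s satisfy (\ref{eq:wit}) with $c=4^{-k_0^2}$. Feasibility is decidable by Tarski's theorem on the real field. Let $\omega$ be the disjunction of the conjunctions that describe the feasible tables. The system $\CG$ consists of C0$'$, C7$'$, and the following schemes.
\begin{itemize}\itemsep0pt
\item[Wit.] $\neg(\phi_0\leadsto_{X_0}\psi_0)\wedge\bigwedge_{j=1}^m(\phi_j\leadsto_{X_j}\psi_j)\imp\exists z_1\ldots\exists z_B\,\omega$
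\item[Gr.] The first-order sentences saying that $E$ is symmetric and irreflexive and, for each finite graph outside $\G$, that $E$ has no copy of it.
\end{itemize}
Only Gr depends on $\G$.

\begin{theorem}\label{thm:sparse}
If the graph class $\G$ has bounded expansion, then $\CG$ is sound and strongly complete for $\LE$ with respect to $\Samp(\G)$.
\end{theorem}
\begin{proof}
Wit is sound by Proposition~\ref{pro:small}, and the other axioms are clearly sound. In a Henkin model, Wit supplies the witnesses required by Lemma~\ref{lem:henkin} in the appendix. Gr places the resulting structure in $\Samp(\G)$.
\end{proof}

\section{Other classes of graphs}\label{sec:other}

We now show that bounded expansion is necessary. The idea is that conditionals can force a graph to contain a finite cycle without bounding its length. If every cycle must be longer than some number $T$ of the model, then $T$ is a standard natural number.

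This suggests looking in $\G$ for subdivisions of graphs of large degree and large girth. Because consequents are unrestricted, something weaker suffices. A \emph{turn} at a vertex $v$ is a triple $(u,v,u')$, where $u$ and $u'$ are neighbors of $v$, possibly equal. We declare some turns \emph{allowed} and the rest \emph{forbidden}. A closed walk of positive length is allowed if all its turns are, including the turn at its starting point.

\begin{proposition}\label{pro:turns}
If the graph class $\G$ does not have bounded expansion, then there is $r\ge1$ with the following property. For all $T\ge1$ and $\epsilon>0$, some nonempty $H\in\G_r$ without isolated vertices has a set of allowed turns such that
\begin{itemize}\itemsep0pt
\item[(a)] at each vertex, at most a fraction $\epsilon$ of the turns are forbidden;
\item[(b)] no closed walk of length at most $T$ is allowed.
\end{itemize}
\end{proposition}
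\begin{proof}
See the appendix.
\end{proof}

Next we need an inequality that detects allowed closed walks. Give the vertices of a possibly infinite graph weights $p(v)\ge0$, and its edges weights $w(uv)\ge0$. Put $d(v)=\sum_uw(uv)$ and $z(v)=p(v)d(v)$. With $(u,v)$ ranging over ordered adjacent pairs, let
\begin{align*}
P&=\sum_vp(v)d(v)^2, & P^-&=\sum_{(u,v,u')\text{ forbidden}}w(uv)\,p(v)\,w(vu'),\\
Q&=\sum_{(u,v)}w(uv)z(u)z(v), & R&=\sum_{(u,v)}w(uv)z(u)^2z(v).
\end{align*}
So $P$ is the weight of all turns, and $P^-$ that of the forbidden ones.

\begin{proposition}\label{pro:ineq}
If these sums are finite and no closed walk is allowed, then $Q^4\le32\,P^-PR^2$.
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

In a subdivided graph, $Q^2$ and $PR$ are the probabilities of reference classes with the same number of variables. A conditional can therefore compare them.

\begin{theorem}\label{thm:std}
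If the graph class $\G$ does not have bounded expansion, then some sentence of $\LE$ has a model in $\Samp(\G)$, and in every sampling structure that satisfies it, $(D,0,1,+,\times,<)$ is isomorphic to the natural numbers.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Theorems~\ref{thm:sparse} and~\ref{thm:std} give our main result.

\begin{theorem}\label{thm:main}
Let $\G$ be a graph class (so closed under subgraphs and disjoint unions). Then $\LE$ is compact over $\Samp(\G)$ if and only if $\G$ has bounded expansion. If $\G$ is decidable, the set of sentences of $\LE$ valid in $\Samp(\G)$ is recursively enumerable when $\G$ has bounded expansion, and $\Pi^1_1$-complete otherwise.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

With no restriction on antecedents, two bound variables suffice for high undecidability. The construction recalls the crooked lottery of FHK. If two independent draws have the same winner, that winner is typically one particular favorite. The favorite's probability then serves as a unit against which a relation can be measured.

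\begin{theorem}\label{thm:two}
Validity in sampling structures is $\Pi^1_1$-complete for $\Lstat$, and remains so for sentences in which every conditional binds at most two variables.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The number two is optimal, since conditionals that bind one variable are separable.

\section{Discussion}\label{sec:disc}

Under independent sampling, replacing probabilities by ``almost all'' does not by itself yield an axiomatizable logic. What matters is how reference classes link the sampled individuals. For the language $\LE$ and classes closed under subgraphs and disjoint unions, bounded expansion is the exact boundary. The relations that appear only in consequents can be arbitrarily dense.

Several questions remain. The scheme Wit is effective, but it is far less transparent than the schemes of Section~\ref{sec:sep}. We do not know whether a few simple schemes can replace it, even when equality is the only link. Our antecedents also cannot join two nonadjacent sampled individuals by a quantified path, as in ``$x$ and $y$ have a common parent''. It would be interesting to extend Theorem~\ref{thm:sparse} to cover such antecedents.

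Finally, we have not addressed the problem, raised by FHK, of passing from statistical conditionals to beliefs about individuals. Our results do constrain its solution. An effective system that derives all the statistical consequences of independent sampling must restrict its language or its models.

\appendix
\section{Proofs}

We begin with the Henkin construction, in the form familiar from generalized quantifiers (Keisler 1970). In either of our systems, a consistent set of sentences extends, after adding countably many constants, to a maximal consistent set $\Gamma$ in which every existential sentence has a constant instance. Let $D$ be the set of constants modulo the equalities in $\Gamma$, and interpret the vocabulary as $\Gamma$ dictates. For the moment, let $\ext{\phi}=\{\bar d:\phi(\bar d)\in\Gamma\}$. The \emph{pair} of a sentence $\phi\leadsto_X\psi$ is $(\ext{\phi\wedge\neg\psi},\ext{\phi})$.

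\begin{lemma}\label{lem:henkin}
Suppose that for each conditional sentence outside $\Gamma$, with pair $(F,A_0)$, there is $c>0$ with the following property: for any finitely many conditional sentences in $\Gamma$, with pairs $(N_j,A_j)$, and any $\epsilon>0$, there is a $(c,\epsilon)$-witness. Then some sequence of measures on $D$ makes $\Gamma$ true.
\end{lemma}
\begin{proof}
Enumerate the conditional sentences in $\Gamma$. List those outside $\Gamma$ so that each occurs infinitely often; there are some by C7$'$. Let $\mu_n$ be a normalized witness for the $n$th sentence of the second list and the first $n$ sentences of the first, with $\epsilon=1/n$. A conditional sentence with pair $(N,A)$ is then in $\Gamma$ exactly when $N\ll A$. By induction on formulas, a sentence is true exactly when it is in $\Gamma$.
\end{proof}

\again{Theorem \ref{thm:sep}}{$\Csep$ is sound and strongly complete for $\Lsep$ with respect to sampling structures.}

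\begin{proof}
The soundness of the FHK schemes is standard. Sym is sound because product measures are invariant under permuting coordinates. At an index $n$ where $\theta$ has positive probability, conjoining $\theta$ does not change the conditional probability of $\psi$. At the other indices, $\phi\wedge\theta$ and $\theta^h$ have probability 0. This gives Ind and Can.

For Swap, split the coordinates into two groups, and let
\[
G^\square=\{(y,z,y',z'):(y,z),(y',z),(y,z'),(y',z')\in G\}.
\]
Let $A=\ext{\phi}$ and $G=\ext{\phi\wedge\neg\psi}$. By separability, $A$ is a union of some number $s$ of rectangles $A'\times A''$. If $\mu(G)\ge\gamma\mu(A)>0$, one rectangle $W$ has $\mu(G\cap W)\ge\gamma\mu(A)/s$. Two applications of Cauchy--Schwarz give
\[
\mu(G^\square)\ge\mu(G\cap W)^4/\mu(W)^2\ge(\gamma/s)^4\mu(A)^2.
\]
The elements of $G^\square$ are exceptions to the premise of Swap. So if the conclusion fails, the premise fails.

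For completeness, fix $\Gamma$. Call a set \emph{definable} if it has the form $\ext{\phi}$, and \emph{separable} if it is a finite union of products of definable subsets of $D$. For a definable subset $N$ of a separable set $A$, write $N\lhd A$ if a conditional with pair $(N,A)$ is in $\Gamma$. By C1$'$, C2$'$, R1$'$, R2$'$, and Ren, the choice of conditional does not matter, and (a) below holds. The four new schemes give (b)--(e), for separable $A$ and $A'$. We write $d_\tau$ for the subtuple of $d$ at a list $\tau$ of coordinates.
\begin{itemize}\itemsep0pt
\item[(a)] The sets $N\lhd A$ include $\emptyset$ and are closed under finite unions and definable subsets. The relation $\lhd$ is invariant under permuting the coordinates of both sets simultaneously.
\item[(b)] If $N\lhd A$, then $N\times A'\lhd A\times A'$.
\item[(c)] If $N\times A'\lhd A\times A'$, then $\{d\in N:d_\tau\in A'\}\lhd A$ for every list $\tau$ of distinct coordinates.
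\item[(d)] If $N\lhd A$, and $N'\subseteq A$ arises from $N$ by permuting coordinates, then $N'\lhd A$.
\item[(e)] If $G\subseteq A$ and $G\ntriangleleft A$, then $G^\square\ntriangleleft A\times A$.
\end{itemize}
Suppose that $F\ntriangleleft A_0$ and that $N_j\lhd A_j$ for $1\le j\le m$. Put $k=k_0$. By Lemma~\ref{lem:henkin}, it suffices to construct a $((2k)^{-k},\epsilon)$-witness.

\medskip\noindent\emph{Step 1: orders of magnitude.}
Partition $D$ into nonempty definable parts $D_1,\ldots,D_s$ so that every $A_j$ is a union of \emph{cells}, that is, products of parts. Choose a maximal $J\subseteq\{1,\ldots,m\}$ such that
\[
F\times\prod_{j\in J}A_j\ \ntriangleleft\ H,\qquad\text{where }H=A_0\times\prod_{j\in J}A_j.
\]
Let $K$ be the arity of $H$. By (a), the intersection $G$ of the left side with some cell $C\subseteq H$ satisfies $G\ntriangleleft H$.

The \emph{degree} of a cell is the vector in $\mathbb{N}^s$ that counts its factors of each kind. Consider the convex hull of the degrees of the cells of $H$, and its smallest face containing $\deg C$. Choose a linear function $\ell(x)=\sum_i\ell_ix_i$ whose minimum on the hull is attained exactly on this face. Call a cell of $H$ or of $A_j$ \emph{leading} if it minimizes $\ell\circ\deg$ among the cells of that set. For $j\in J\cup\{0\}$, let $\lambda_j$ be the minimum for $A_j$. The leading cells of $H$, which include $C$, are the products of leading cells of its factors.

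The point $\deg C$ is in the relative interior of the face. It is therefore a convex combination of the degrees of all leading cells of $H$, with positive rational coefficients. Clearing denominators and padding with copies of $C$ gives the following.
\begin{itemize}
\item[($\dagger$)] For all large $M$ and each leading cell $C'$ of $H$, the cell $C^M$ arises by permuting the coordinates of a cell of $H^M$ whose first block is $C'$.
\end{itemize}

\noindent\emph{Step 2: duplication.}
This step is the box argument of Erd\H{o}s (1964), carried out with (e). Let $t$ be a large power of 2, and let $M=t^K$. We obtain a definable $G^*\subseteq G^M$ with $G^*\ntriangleleft H^M$, and disjoint sets $V_1,\ldots,V_K$ of coordinates. The set $V_a$ consists of $t$ copies of coordinate $a$, and
\[
d_\tau\in G\quad\text{for all }d\in G^*\text{ and }\tau\in V_1\times\cdots\times V_K.
\]
To do so, start with $G$ and $V_a=\{a\}$. Applying (e), with $V_a$ as the first group of coordinates, doubles $V_a$ and the number of blocks and preserves the displayed property. Do this $\log_2t$ times for each $a$.

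\medskip\noindent\emph{Step 3: avoiding exceptions.}
Let $1\le j\le m$ and $j\notin J$. By maximality, (a), and (b), we have $G^*\times A_j\lhd H^M\times A_j$. Suppose that some cell of $A_j$ uses only parts that occur in $C$. Since $M\ge k_j$, some list $\tau$ of distinct coordinates has $d_\tau\in A_j$ for all $d\in C^M$. Then (c) gives $G^*\lhd H^M$, a contradiction. So $A_j$ is null for every measure supported on the parts that occur in $C$.

Now let $j\in J$. Let $\tau$ be a list of distinct coordinates on which $C^M$ projects to a leading cell of $A_j$. We claim that $\{d\in C^M:d_\tau\in N_j\}\lhd H^M$. By (a) and (b), the set of tuples of $H^M$ whose first $A_j$-component lies in $N_j$ is $\lhd H^M$. By ($\dagger$), some cell of $H^M$ has the given leading cell as that component and can be permuted to $C^M$. Coordinates with the same part can be matched arbitrarily, so the permutation can be chosen to carry that component to $\tau$. The claim follows from (a) and (d).

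Since $G^*\ntriangleleft H^M$, some $d\in G^*$ avoids all these finitely many sets.

\medskip\noindent\emph{Step 4: the witness.}
Let $w_a=1/(2k)$ for $a\le k$, and $w_a=1/(2K)$ otherwise, so that $\sum_aw_a\le1$. Let $0<\delta<1$. If the $a$th factor of $C$ is $D_i$, place mass $w_a\delta^{\ell_i}/t$ at $d_v$ for each $v\in V_a$, adding masses at coinciding points. Call the resulting measure $\nu$.

Step 2 gives $\nu(F)\ge(2k)^{-k}\delta^{\lambda_0}$, while $\nu(A_0)\le\delta^{\lambda_0}$. For $j\in J$ we have $\nu(A_j)\ge(2K)^{-k_j}\delta^{\lambda_j}$. By Step 3, a list $\tau$ with $d_\tau\in N_j$ either repeats a coordinate or gives a cell that is not leading. Hence $\nu(N_j)\le(k_j^2/t+o(1))\delta^{\lambda_j}$ as $\delta\to0$. Take $t$ large and then $\delta$ small.
\end{proof}

\again{Proposition \ref{pro:small}}{Over a class of bounded expansion, let the $A_j$ be defined by $\LE$-antecedents of total arity at most $K$, with $F\not\ll A_0$ and $N_j\ll A_j$. Then there is a $(4^{-k_0^2},\epsilon)$-witness whose support has size at most a computable $B(K,\epsilon)$.}

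\begin{proof}
We use the existence of low tree-depth colorings (Ne\v{s}et\v{r}il and Ossona de Mendez 2008, Theorem~8.1):
\begin{quote}
If $\G$ has bounded expansion, then for each $K$ the graphs in $\G$ can be vertex-colored, with a bounded number of colors, so that the union of any $K$ or fewer color classes carries a rooted forest of height at most $K$ in which every edge of the induced subgraph joins a node to one of its ancestors.
\end{quote}
Height counts nodes. Below, ``constant'' means independent of $n$, and we pass to subsequences freely. The letter $\gamma$ denotes a positive constant that may decrease from one use to the next.

We may assume that $\mu_n(F)\ge\gamma\mu_n(A_0)>0$, and that each $\mu_n(A_j)$ is either always zero or always positive. Our witness will be supported inside the support of one $\mu_n$, so we discard the null $A_j$. We restrict each $\mu_n$ to a finite set on which $F$ and each $A_j$ keep at least half their measure. The hypotheses are preserved. Put $H=\prod_jA_j$ and $G=F\times\prod_{j\ge1}A_j$.

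\medskip\noindent\emph{Step 1: reduction to a forest.}
Color the support of $\mu_n$ as above. Some union of at most $K$ color classes contains a constant fraction of the measure of $G$. Work in the forest on that union.

The antecedents are Boolean combinations of equalities, finitely many subsets of $D$, and finitely many subsets of $E$. Give each node $u$ a \emph{tag}. It records which of the subsets of $D$ contain $u$. For each depth, it also records which of the subsets of $E$ contain $(u,u')$ and which contain $(u',u)$, where $u'$ is the ancestor of $u$ at that depth. Then:
\begin{itemize}
\item[($*$)] Whether a tuple of nodes lies in $A_j$ depends only on the tags and depths of its entries, and on which entries are ancestors of, or equal to, which.
\end{itemize}
Write $\cl\tau$ for the set of entries of a tuple $\tau$ together with their ancestors. Up to isomorphism, there are only constantly many possibilities for the tagged forest $\cl\tau$ with the entries of $\tau$ marked. One such shape $S$, which we may take to be independent of $n$, accounts for a constant fraction of $G$. It has at most $K^2$ nodes. It contains marked tuples $\sigma_j$ of length $k_j$, one for each factor of $H$, and $S=\bigcup_j\cl\sigma_j$.

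As in color-coding (Alon, Yuster, and Zwick 1995), give each node $u$ an independent uniform \emph{label} $\lambda u\in S$. Delete, with its descendants, every node at which $\lambda$ fails to preserve the tag, the parent, or the property of being a root. Each tuple of shape $S$ survives with the correct labels with probability at least $|S|^{-|S|}$. Fix an outcome that does at least as well as the average, and call the remaining forest $U_n$.

A \emph{section} is a parent-preserving map $f:S\to U_n$ with $\lambda f(s)=s$ for all $s$. Its weight is $\prod_j\mu_n(\{f\sigma_j\})$. It is \emph{good} if $f\sigma_0\in F$. Distinct sections give distinct tuples, all in $H$ by ($*$). So the total weight $Z_n$ of all sections is at most $\mu_n(H)$, while
\begin{equation}\label{eq:good}
\text{the good sections have total weight at least }\gamma\mu_n(H).
\end{equation}

\noindent\emph{Step 2: thin and wide labels.}
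Call a label $s$ \emph{thin} if no $U_n$ has two siblings labeled $s$, where roots count as siblings. Otherwise call it \emph{wide}. Among all subsequences and ancestor-closed subforests that satisfy (\ref{eq:good}) for some $\gamma>0$, choose one with the most thin labels. Delete the nodes that lie on no section.

Draw a section with probability proportional to its weight. The weight is a product over nodes, so the section can be drawn from the roots down, with independent choices on different branches. Let $q(u)$ be the probability of choosing $u$, given that its parent, if any, has been chosen. If $\lambda u$ is thin, then $q(u)=1$.

For each wide $s$ and $\theta>0$, the probability that $f$ is good and $q(f(s))\ge\theta$ tends to 0. For suppose not. Each group of siblings labeled $s$ has at most $1/\theta$ members with $q\ge\theta$. Keep one of these at random, if there is one, and delete the rest of the group with its descendants. Every section in question survives with probability at least $\theta$. Along a subsequence, some outcome preserves (\ref{eq:good}) and makes $s$ thin, contrary to our choice.

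Consequently there is a sequence $\theta_n\to0$ such that the probability that $f$ is good and $q(f(s))>\theta_n$ for some wide $s$ tends to 0.

\medskip\noindent\emph{Step 3: a branching sample.}
Let $t$ be an integer, to be specified in Step 5 in terms of $K$ and $\epsilon$ alone. Form $S^t$ from $S$ by working from the roots down, and replacing the subtree at each node with a wide label by $t$ sibling copies. Draw a map $g:S^t\to U_n$ that preserves labels and parents, choosing each node independently according to $q$, given its parent.

On each section of $S^t$, the map $g$ gives a random section of $U_n$ as in Step 2. The probability that all these sections are good is bounded below by a positive constant. Indeed, when one subtree is replaced by $t$ copies, the new event is the intersection of $t$ copies of the old one, and these are independent given the rest of $g$. By Jensen's inequality, its probability is at least the $t$th power of the old probability.

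On this event, apart from a set of probability $o(1)$, we have $q(g(u))\le\theta_n$ for all $u$ with wide labels. If $g$ is not injective, it identifies two siblings with the same wide label. Two given siblings have a common image with $q\le\theta_n$ with probability at most $\theta_n$. So with probability bounded below, all sections are good, the bounds on $q$ hold, and $g$ is injective.

For a tuple $\tau=(\tau_1,\ldots,\tau_k)$ of nodes of $S^t$, put
\[
\val(\tau)=\frac{\prod_i\mu_n(\{g(\tau_i)\})}{\prod_{u\in\cl\tau}q(g(u))}.
\]
The tuple $g\tau$ determines $g$ on $\cl\tau$, and the denominator is the probability of that outcome. Hence, for every $W\subseteq D^k$,
\[
\mathbb{E}\bigl[\val(\tau)\,\mathbf{1}_{g\tau\in W}\bigr]\le\mu_n(W).
\]
There are only constantly many tuples of length at most $K$. Choose a large constant $L$ and a positive sequence $\delta_n$ tending to 0 slowly. By Markov's inequality, for large $n$ we can fix $g=g_n$ with the properties above and with
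\begin{equation}\label{eq:val}
\val(\tau)\le L\mu_n(A_j)\text{ if }g\tau\in A_j,\qquad
\val(\tau)\le\delta_n\mu_n(A_j)\text{ if }g\tau\in N_j.
\end{equation}
Along a subsequence, the sets of tuples that $g_n$ maps into $A_j$ and into $N_j$ do not depend on $n$. We write simply $\tau\in A_j$ and $\tau\in N_j$.

Let $f$ be a section of $S^t$. The weight of $gf$, divided by $\prod_{s\in S}q(gf(s))$, is $Z_n$. Every $s$ lies in some $\cl\sigma_j$, and $q\le1$. Therefore $\prod_j\val(f\sigma_j)\ge Z_n\ge\gamma\prod_j\mu_n(A_j)$. Together with (\ref{eq:val}), this gives
\begin{equation}\label{eq:top}
\log\val(f\sigma_j)=\log\mu_n(A_j)+O(1)\quad\text{for every }j.
\end{equation}

\noindent\emph{Step 4: bounded exponents.}
Let $\alpha_n(s)$ and $\beta_n(s)$ be the averages of $-\log q(g_n(u))$ and of $\log\mu_n(\{g_n(u)\})$ over the nodes $u$ of $S^t$ labeled $s$. Then $\alpha_n(s)=0$ for thin $s$, and $\alpha_n(s)\to\infty$ for wide $s$. Define linear forms
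\[
\ell_\tau(\alpha,\beta)=\sum_i\beta(\lambda\tau_i)+\sum_{u\in\cl\tau}\alpha(\lambda u).
\]
Write $\ell_j$ for $\ell_{f\sigma_j}$, which does not depend on the section $f$.

The label-preserving automorphisms $h$ of $S^t$ act transitively on the nodes with each label. So $\ell_\tau(\alpha_n,\beta_n)$ is the average of $\log\val(h\tau)$ over all $h$. These automorphisms preserve sections and, by ($*$), membership in $A_j$. By (\ref{eq:val}) and (\ref{eq:top}), the value of $\ell_\tau-\ell_j$ at $(\alpha_n,\beta_n)$ is bounded above if $\tau\in A_j$. It tends to $-\infty$ if $\tau\in N_j$, because then, relative to $\log\mu_n(A_j)$, one term of the average tends to $-\infty$ and the others are bounded above.

It follows that the system
\begin{equation}\label{eq:lp}
\ell_\tau-\ell_j\le0\ \ (\tau\in A_j),\qquad \ell_\tau-\ell_j<0\ \ (\tau\in N_j),\qquad -\alpha(s)<0\ \ (s\text{ wide})
\end{equation}
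has a solution with $\alpha(s)=0$ for thin $s$. Otherwise, by Motzkin's transposition theorem, some nonnegative combination of the left sides would vanish identically while giving positive weight to a strict inequality. But its value at $(\alpha_n,\beta_n)$ would tend to $-\infty$.

The system is homogeneous with integer coefficients, so it has an integer solution. It has at most $2K^2$ variables, and its coefficients have absolute value at most $K$, \emph{whatever $t$ is}. There are finitely many such systems. We can therefore compute a positive integer $a=a(K)$ such that each solvable one has an integer solution with entries at most $a$ in absolute value. Fix such a solution $(\alpha,\beta)$ of (\ref{eq:lp}), and evaluate all forms there.

\medskip\noindent\emph{Step 5: the witness.}
The \emph{pattern} of a tuple $\tau$ consists of the labels of its entries and an equivalence relation $\sim_s$ for each $s\in S$. This relation is defined on the indices $i$ such that $s$ is an ancestor of, or equal to, $\lambda\tau_i$. It relates two indices if their entries lie at or below the same node labeled $s$. The pattern determines $\ell_\tau$ and, by ($*$), membership in $A_j$.

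Let $C=C(K)$ be a computable bound on the number of patterns of length at most $K$. Let $b$ be the least integer with $b\ge\max(2,K,C,C^{K+1}/\epsilon)$. The promised value of $t$ is $b^a$.

Fix $n$, and identify $S^t$ with its image under $g_n$. Take a subforest $S'$ in which every group of siblings labeled $s$ has $b^{\alpha(s)}$ members. It has at most $B(K,\epsilon)=K^2t^K$ nodes. Give a node labeled $s$ mass $b^{\beta(s)}$ if $s$ is an entry of $\sigma_0$, and mass $b^{\beta(s)}/C$ otherwise. This defines $\nu$.

At most $\prod_{u\in\cl\tau}b^{\alpha(\lambda u)}$ tuples of $S'$ have the pattern of $\tau$. Their total mass is at most $b^{\ell_\tau}$, and at most $b^{\ell_\tau}/C$ if some entry has a label outside $\sigma_0$. For the tuples $f\sigma_j$, where $f$ ranges over the sections of $S'$, this count is exact. All these sections are good. Thus
\[
\nu(F)\ge b^{\ell_0},\qquad \nu(A_j)\ge C^{-K}b^{\ell_j},\qquad \nu(N_j)\le Cb^{\ell_j-1}\le\epsilon\,\nu(A_j).
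\]

It remains to bound $\nu(A_0)$. Put $k=k_0$. The patterns in $A_0$ with $\ell_\tau<\ell_0$ contribute at most $b^{\ell_0}$ in total. So do those in which an entry has a label outside $\sigma_0$. We claim that each remaining pattern is determined by the labels of its entries and the relation ``ancestor of, or equal to'' among them.

Suppose that two distinct remaining patterns agree in these respects. Intersect their relations $\sim_s$, for each $s$. The result is a pattern of $S'$: classes split only at wide labels, and there into at most $k\le b$ pieces. Entry $i$ is an ancestor of, or equal to, entry $i'$ exactly when $i\sim_{\lambda\tau_i}i'$. So this relation is unchanged, and the new pattern is in $A_0$ by ($*$). It properly refines one of the two patterns, and a topmost difference occurs at a wide label. Its value of $\ell$ therefore exceeds $\ell_0$, contradicting (\ref{eq:lp}).

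Hence $\nu(A_0)\le(2+k^k2^{k^2})b^{\ell_0}\le4^{k^2}\nu(F)$.
\end{proof}

For Proposition~\ref{pro:turns} we need a weighted form of a separator theorem of Ne\v{s}et\v{r}il and Ossona de Mendez (2016, Theorem~42); see also Bonnet et al.\ (2025). We include a proof.

\begin{lemma}\label{lem:separator}
Let $\mathcal{H}$ be a set of finite graphs. Suppose that for each $\rho$ there is $t$ such that no member of $\mathcal{H}$ contains a subdivision of $K_t$ whose paths have length at most $2\rho$. Then for all $\rho\ge0$ and $\delta>0$ there is $n$ with the following property. For each $H\in\mathcal{H}$ and each probability measure on its vertices, we can delete at most $n$ vertices so that every ball of radius $\rho$ in the remaining graph has measure at most $\delta$.
\end{lemma}
\begin{proof}
We use induction on $\rho$. For $\rho=0$, delete the vertices of measure greater than $\delta$. For $\rho\ge1$, take the corresponding $t$, and put $M=\lceil2t/\delta\rceil$ and $\eta=\delta2^{-M-1}$. First delete boundedly many vertices so that balls of radius $\rho-1$ have measure at most $\eta/(4\rho t^2)$. It suffices to show that fewer than $M$ remaining vertices have $\rho$-balls of measure greater than $\delta$, since we can delete these too.

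Suppose that there are $M$ such vertices. A random point lies in at least $t$ of their balls with probability at least $\delta-t/M\ge\delta/2$. So the balls around some $t$ of them, say $h_1,\ldots,h_t$, have an intersection $I$ of measure at least $\eta$.

We join the pairs $h_i,h_j$ one at a time. At most $2\rho t^2$ vertices have been used at any stage, counting all the $h$'s. Hence some $x\in I$ is at distance at least $\rho$ from every used vertex. Shortest paths from $x$ to $h_i$ and to $h_j$ meet used vertices only at $h_i$ and $h_j$. Their union contains an $h_i$--$h_j$ path of length at most $2\rho$ with unused interior. This builds the excluded subdivision of $K_t$.
\end{proof}

\again{Proposition \ref{pro:turns}}{If $\G$ does not have bounded expansion, then there is $r\ge1$ such that, for all $T$ and $\epsilon$, some nonempty $H\in\G_r$ without isolated vertices has a set of allowed turns satisfying (a) and (b).}

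\begin{proof}
Suppose first that some $\G_r$ contains all complete graphs, and hence all graphs. We may take $r\ge1$. Choose $H$ with girth greater than $T$ and minimum degree at least $1/\epsilon$ (Erd\H{o}s 1959), and allow the turns $(u,v,u')$ with $u\ne u'$. An allowed closed walk contains a cycle, so (a) and (b) hold.

Now suppose that every $\G_r$ omits a complete graph. Some $\G_r$ has unbounded average degree, and hence unbounded minimum degree. We may take $r\ge1$, because every graph of sufficiently large average degree contains the 1-subdivision of a graph of chromatic number at least any given $c$ (Dvo\v{r}\'ak 2008; see also Dvo\v{r}\'ak, Ossona de Mendez, and Wu 2020, Theorem~1).

The class $\G_r$ satisfies the hypothesis of Lemma~\ref{lem:separator}. Otherwise Ramsey's theorem would give subdivisions in $\G_r$ of all complete graphs, with every path of one fixed length $l$. Then $\G_{l(r+1)-1}$ would contain all complete graphs.

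The next construction is a finitary analogue of the description of independence by separators in superflat graphs (Ivanov 1993). Let $n_0=1$. For $0\le i<T$, let $n_{i+1}$ be the bound of Lemma~\ref{lem:separator} for radius $T$ and $\delta=\epsilon/(2Tn_i)$, taken to be at least 1. Choose $H\in\G_r$ of minimum degree at least $2(n_0+\cdots+n_T)/\epsilon$.

For each vertex $v$, put $S_0(v)=\{v\}$. Let $S_{i+1}(v)$ be the set of at most $n_{i+1}$ vertices that the lemma deletes, for the uniform measure on the neighbors of $v$. Allow the turn $(u,v,u')$ if
\begin{itemize}\itemsep0pt
\item[(i)] $u\notin S_i(v)$ for all $i\le T$; and
\item[(ii)] for all $i<T$, the ball of radius $T$ around $u$ in $H-S_{i+1}(v)$ is disjoint from $S_i(u')$.
\end{itemize}
Fix $v$ and $u'$. Condition (i) excludes at most a fraction $\epsilon/2$ of the choices of $u$. In (ii), each element of $S_i(u')$ excludes at most a fraction $\epsilon/(2Tn_i)$. This proves (a).

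Suppose that $v_0,\ldots,v_m=v_0$ is an allowed closed walk with $m\le T$. We claim that
\[
v_0,\ldots,v_{l-1}\notin S_{m-l}(v_l)\qquad(1\le l\le m).
\]
For $l=1$, this is (i) at $v_1$. Assume it for some $l<m$. Then $v_0,\ldots,v_{l-1}$ all lie in the ball of radius $T$ around $v_{l-1}$ in $H-S_{m-l}(v_l)$. By (ii) at $v_l$, they avoid $S_{m-l-1}(v_{l+1})$. By (i) at $v_{l+1}$, so does $v_l$. This proves the claim. For $l=m$ it says that $v_0\notin S_0(v_m)=\{v_0\}$, which is absurd.
\end{proof}

\again{Proposition \ref{pro:ineq}}{If the sums are finite and no closed walk is allowed, then $Q^4\le32\,P^-PR^2$.}

\begin{proof}
Take a nonempty finite set of edges. Some edge in it can be oriented as $(u,v)$ so that every turn $(u,v,u')$ with $vu'$ in the set is forbidden. Otherwise we could make allowed turns forever and would repeat an oriented edge, which gives an allowed closed walk. Assign this edge to $v$, remove it, and continue until every edge is assigned.

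Let $a(v)$ be the total weight of the edges assigned to $v$. Any two such edges, equal or not, form a forbidden turn in at least one order. Hence $\sum_vp(v)a(v)^2\le2P^-$. Let $Q_0$ be the sum of $w(uv)z(u)z(v)$ over our oriented edges. By Cauchy--Schwarz,
\[
Q_0^2\le R\sum_va(v)z(v),\qquad
\Bigl(\sum_va(v)z(v)\Bigr)^2\le P\sum_vp(v)a(v)^2\le2P^-P.
\]
So $Q_0^4\le2P^-PR^2$. The supremum of $Q_0$ over finite sets of edges is $Q/2$.
\end{proof}

\again{Theorem \ref{thm:std}}{If $\G$ does not have bounded expansion, then some sentence of $\LE$ is satisfiable in $\Samp(\G)$ and characterizes the natural numbers.}

\begin{proof}
Take $r$ from Proposition~\ref{pro:turns}. The sentence includes the finitely many axioms for the nonnegative part of a discretely ordered ring. A model of these axioms is either standard or has an element above all numerals. The sentence also makes the following assertions about every $T$.

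First, the predicates $\pr{Branch}(T,\cdot)$ and $\pr{Inner}(T,\cdot)$ are disjoint. On their union, $E$ is the $r$-subdivision of a simple graph $H_T$, with the indicated branch and inner vertices. Since $r$ is fixed, this is first-order. A predicate $\pr{Ok}(T,u,v,u')$ marks the allowed turns of $H_T$.

Second, no closed walk of length at most $T$ is allowed. We express this by the universal closures of
\begin{gather*}
\pr{Walk}(T,0,u,v,u,v),\\
\pr{Walk}(T,m,u,v,x,y)\wedge\pr{Ok}(T,x,y,y')\imp\pr{Walk}(T,m+1,u,v,y,y'),\\
0<m\le T\imp\neg\pr{Walk}(T,m,u,v,u,v).
\end{gather*}

Third come two assertions about conditionals. Let $\pr{Out}(v,\bar e)$ say that $v$ is a branch vertex, that $e_1,\ldots,e_r$ are distinct inner vertices, and that $v,e_1,\ldots,e_r$ is an $E$-path. Such a tuple represents an edge of $H_T$ leaving $v$. Its far end is the unique branch vertex $u\ne v$ with $E(e_r,u)$. Define
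\begin{align*}
\phi_P&:\ \pr{Out}(v,\bar e)\wedge\pr{Out}(v,\bar e'),\\
\phi_Q&:\ \pr{Out}(v,\bar e)\wedge E(e_r,u)\wedge u\ne v\wedge\pr{Out}(u,\bar e')\wedge\pr{Out}(v,\bar e''),\\
\phi_R&:\ \phi_Q\wedge u'=u\wedge\pr{Out}(u,\bar e''').
\end{align*}
These are permitted antecedents in $1+2r$, $2+3r$, and $3+4r$ variables, with parameter $T$.

Given $\mu_n$, let $p(v)=\mu_n(\{v\})$, and let $w(uv)$ be the product of the masses of the inner vertices on the edge $uv$. The three formulas then have measures $P$, $Q$, and $R$. Let $\xi$ be the conjunction of two copies of $\phi_Q$ on disjoint variables. Let $\zeta$ be the conjunction of $\phi_P$ and $\phi_R$ on disjoint variables. Both have $4+6r$ variables, so we may use the same set $X$ for both. Their measures are $Q^2$ and $PR$. The two assertions are
\begin{gather}
\phi_P\leadsto_{v,\bar e,\bar e'}\text{``the turn at $v$ between the far ends of $\bar e$ and $\bar e'$ is allowed''},\label{eq:c1}\\
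\neg(\xi\vee\zeta\leadsto_X\neg\xi).\label{eq:c2}
\end{gather}

Suppose that a model has an element $T$ above all numerals. Then $H_T$ has no allowed closed walk of any finite length. By (\ref{eq:c1}), $P^-\le\delta_nP$ with $\delta_n\to0$. Proposition~\ref{pro:ineq} gives $Q^2\le\sqrt{32\delta_n}\,PR$. Thus $\ext{\xi}\ll\ext{\xi\vee\zeta}$, contradicting (\ref{eq:c2}). So every model is standard.

To construct a model, take standard arithmetic. For $T\ge0$ and $n\ge1$, choose $H_{T,n}$ by Proposition~\ref{pro:turns}, with parameters $T+1$ and $1/n$. Let $E$ consist of disjoint copies in $\mathbb{N}$ of the $r$-subdivisions of these graphs. Every finite subgraph of $E$ is in $\G$. Let $H_T$ be the union of the $H_{T,n}$, and let $\pr{Walk}$ describe actual walks with $m$ allowed turns.

Let $\mu_n$ be supported on the subdivisions of the $H_{T,n}$ with $T\le n$. Before normalization, it gives mass 1 to each inner vertex and mass $1/\deg(v)$ to each branch vertex $v$. For $n\ge T$ we then have $z=1$ on $H_{T,n}$. Hence $P=Q=R>0$ and $P^-\le P/n$. Normalization changes neither $P^-/P$ nor $Q^2/(PR)$, so (\ref{eq:c1}) and (\ref{eq:c2}) hold.
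\end{proof}

\again{Theorem \ref{thm:main}}{$\LE$ is compact over $\Samp(\G)$ exactly when the graph class $\G$ has bounded expansion. For decidable $\G$, validity is recursively enumerable in that case and $\Pi^1_1$-complete otherwise.}

\begin{proof}
If $\G$ has bounded expansion, Theorem~\ref{thm:sparse} gives compactness. If $\G$ is also decidable, the axioms of $\CG$ can be effectively listed.

Otherwise, let $\sigma$ be the sentence of Theorem~\ref{thm:std}. For a new constant $c$, the set $\{\sigma,c>0,c>1,\ldots\}$ refutes compactness. For an arithmetic sentence $\chi$ with a new unary predicate, $\sigma\imp\chi$ is valid exactly when $\chi$ holds in $\mathbb{N}$ for every interpretation of that predicate. So validity is $\Pi^1_1$-hard.

For the upper bound, take a model of a sentence, and regard its conditional subformulas as new predicates. Take a countable elementary substructure that contains the supports of all the $\mu_n$. By induction on subformulas, this is again a model, with the same measures. A countable sampling structure is coded by a real. The truth of the sentence is arithmetical in this code, uniformly in the sentence. So is membership in $\Samp(\G)$ when $\G$ is decidable. Hence satisfiability is $\Sigma^1_1$.
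\end{proof}

\again{Theorem \ref{thm:two}}{Validity in sampling structures is $\Pi^1_1$-complete for $\Lstat$, even when every conditional binds at most two variables.}

\begin{proof}
By the preceding proof, it suffices to characterize the natural numbers with such conditionals. We use the same arithmetic axioms. For each $T$, we have a set $V_T$, a simple graph $R_T$ on $V_T$, and an individual $e_T\notin V_T$.

We also use predicates for membership in a coded set and for the size of a code. First-order axioms say that the empty set has a code of size 0, and that adding an element to a set with a code of size $m$ gives a set with a code of size $m+1$. A further axiom says that each nonempty set with a code of size at most $T$ has a member with at most five $R_T$-neighbors in the set. Finally, for all $T$ we assert
\begin{gather*}
x=y\wedge(V_T(x)\vee x=e_T)\leadsto_{x,y}x=e_T,\\
R_T(x,y)\vee(x=e_T\wedge V_T(y))\leadsto_{x,y}R_T(x,y),\\
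\neg(R_T(x,y)\leadsto_{x,y}\pr{false}).
\end{gather*}

Suppose that $T$ is nonstandard. Then every finite subgraph of $R_T$ can be oriented with out-degree at most 5. Hence
\[
\mu_n(R_T)\le10\,\mu_n(V_T)\sup_{v\in V_T}\mu_n(\{v\}).
\]
By the first assertion, the supremum is at most $o(1)\mu_n(\{e_T\})$. By the second, $\mu_n(\{e_T\})\mu_n(V_T)\le o(1)\mu_n(R_T)$. So $\mu_n(R_T)=0$ for all large $n$, contradicting the third.

For a standard model, consider a random graph on $N$ vertices with edge probability $N^{-2/5}$. For fixed $T$ and $v\le T$, the expected number of $v$-element sets that span at least $3v$ edges is $O(N^{-v/5})$. So for all large $N$ there is a graph with at least $N^{8/5}/4$ edges in which every nonempty set of at most $T$ vertices has a member with at most five neighbors in the set.

For each $T$ and $n$, choose such a graph with $N\ge n$. Place these graphs and the points $e_T$ disjointly in $\mathbb{N}$, and let $(V_T,R_T)$ be the union over $n$ of the graphs for $T$. Let the codes of size $m$ be the lists of length $m$. For each $T\le n$, let $\mu_n$, before normalization, give mass 1 to each vertex of the graph chosen for $(T,n)$, and mass $N^{11/20}$ to $e_T$. The first assertion holds because $N=o(N^{11/10})$, the second because $N^{31/20}=o(N^{8/5})$, and the third because $\mu_n(R_T)>0$ for $n\ge T$.
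\end{proof}

\section*{References}
\small
\begin{description}\itemsep0pt
\item Abadi, M. and J. Y. Halpern (1994). Decidability and expressiveness for first-order logics of probability. \emph{Information and Computation} 112.
\item Adams, E. (1975). \emph{The Logic of Conditionals}. Reidel.
\item Alon, N., R. Yuster, and U. Zwick (1995). Color-coding. \emph{Journal of the ACM} 42.
\item Bacchus, F. (1990). \emph{Representing and Reasoning with Probabilistic Knowledge}. MIT Press.
\item Bonnet, \'E., S. Braunfeld, I. Eleftheriadis, C. Geniet, N. M\"ahlmann, M. Pilipczuk, W. Przybyszewski, and S. Toru\'nczyk (2025). Separability properties of monadically dependent graph classes. arXiv:2505.11144.
\item Brafman, R. I. (1997). A first-order conditional logic with qualitative statistical semantics. \emph{Journal of Logic and Computation} 7.
\item Dvo\v{r}\'ak, Z. (2008). On forbidden subdivision characterizations of graph classes. \emph{European Journal of Combinatorics} 29.
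\item Dvo\v{r}\'ak, Z., P. Ossona de Mendez, and H. Wu (2020). 1-subdivisions, the fractional chromatic number and the Hall ratio. arXiv:1812.07327.
\item Erd\H{o}s, P. (1959). Graph theory and probability. \emph{Canadian Journal of Mathematics} 11.
\item Erd\H{o}s, P. (1964). On extremal problems of graphs and generalized graphs. \emph{Israel Journal of Mathematics} 2.
\item Friedman, N., J. Y. Halpern, and D. Koller (2000). First-order conditional logic for default reasoning revisited. \emph{ACM Transactions on Computational Logic} 1. Preprint: First-order conditional logic revisited, arXiv:cs/9808005.
\item Goldszmidt, M., P. Morris, and J. Pearl (1993). A maximum entropy approach to nonmonotonic reasoning. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 15.
\item Grohe, M., S. Kreutzer, and S. Siebertz (2017). Deciding first-order properties of nowhere dense graphs. \emph{Journal of the ACM} 64.
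\item Halpern, J. Y. (1990). An analysis of first-order logics of probability. \emph{Artificial Intelligence} 46.
\item Halpern, J. Y. (2008). From qualitative to quantitative proofs of security properties using first-order conditional logic. arXiv:0804.2155.
\item Ivanov, A. A. (1993). The structure of superflat graphs. \emph{Fundamenta Mathematicae} 143.
\item Keisler, H. J. (1970). Logic with the quantifier ``there exist uncountably many''. \emph{Annals of Mathematical Logic} 1.
\item Kocurek, A. W., J. Walsh, and Y. Weiss (2026). Stalnaker's logical problem of conditionals is unsolvable. arXiv:2608.07387.
\item Kraus, S., D. Lehmann, and M. Magidor (1990). Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44.
\item Ne\v{s}et\v{r}il, J. and P. Ossona de Mendez (2008). Grad and classes with bounded expansion I. Decompositions. \emph{European Journal of Combinatorics} 29. Cited as numbered in arXiv:math/0508323.
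\item Ne\v{s}et\v{r}il, J. and P. Ossona de Mendez (2012). \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer.
\item Ne\v{s}et\v{r}il, J. and P. Ossona de Mendez (2016). Structural sparsity. \emph{Russian Mathematical Surveys} 71.
\item Steinhorn, C. I. (1985). Borel structures and measure and category logics. In J. Barwise and S. Feferman (Eds.), \emph{Model-Theoretic Logics}. Springer.
\end{description}
\end{document}
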